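# Distortion Transfer Without Stein's Method: A Short Proof for Randomized Hadamard Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalar quantizers are often preceded by a random rotation, and two randomized Hadamard transforms are a fast substitute for a Haar rotation. A recent theorem shows that this substitution changes the mean squared error by at most $56B/d$, for every unit input in dimension $d$ and every symmetric codebook in $[-B,B]$. Its proof combines regularity estimates for Stein's equation, a zero-bias coupling and the Berry–Esseen theorem. We give a proof that needs none of these. It writes the absolute value as a Fourier integral, bounds the integrand using the arithmetic–geometric mean inequality, and sums the series $\sum j^{-2}$. The argument recovers the full theorem, including its dependence on the input. It also lowers the constant from $56$ to $9.6$ and applies to asymmetric codebooks.

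## 1 Introduction

A Haar-random rotation gives all coordinates of a unit vector one known distribution, so a single scalar codebook serves every input (Vargaftik et al., 2021; Zandieh et al., 2025). The two-stage randomized Hadamard transform (two-RHT) imitates this rotation in $O(d\log d)$ time. The normal approximation of Ben-Basat et al. (2026) implies that, for a fixed codebook, the two distortions differ by $O(d^{-1/2})$. Anonymous (2026, Theorem 1) improves this to the optimal order $1/d$.

The difficulty of that theorem lies in one estimate, the *kink lemma*. If $S_u$ is a Rademacher sum with unit weight vector $u$ and $G$ is standard normal, then $\mathbb E|S_u-t|-\mathbb E|G-t|=O(\|u\|_4^4)$ uniformly in $t$. The published proof controls the solution of Stein's equation up to a measure-valued third derivative and couples $S_u$ to its zero-bias transform. It then derives a quadrature remainder and bounds a small-ball probability by Berry–Esseen. The related two-sided estimates that we know of use the same tools (Table 1). *How much of this does the theorem need?*

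We show that calculus and the arithmetic–geometric mean (AM–GM) inequality are enough. Our contributions:

- **An elementary kink lemma** (Lemma 2). The lemma follows by integrating one pointwise bound on the characteristic function of $S_u$, inequality (5). We solve no differential equation, construct no coupling and quote no normal approximation theorem.
- **The full theorem with a smaller constant** (Theorem 1). The constant $C_K\approx4.59$ of Anonymous (2026) becomes $\sqrt{2/\pi}<0.8$, and the codebook may be any finite set. The consequences for DRIVE and for a single stage improve accordingly (Corollaries 1 and 2).

**Table 1:** Estimates for Rademacher sums on test functions with a kink.

| work | estimate | tools |
|---|---|---|
| Haagerup (1981); Xie (2026) | $t=0$, lower bounds only | Fourier integral, AM–GM |
| Yu (2026) | $t=0$, error $O(\lVert u\rVert_\infty^2)$ | Stein's equation, zero bias, Berry–Esseen |
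| Wang (2026, Lemma 8.7) | one kink, error $O(\lVert u\rVert_4^4)$ | Stein's equation, zero bias, Berry–Esseen |
| Anonymous (2026, Lemma 2) | every $t$, error $\le4.59\lVert u\rVert_4^4$ | Stein's equation, zero bias, Berry–Esseen |
| **Lemma 2 below** | every $t$, error $\le0.8\lVert u\rVert_4^4$ | Fourier integral, AM–GM |

**What is not new.** The $1/d$ theorem and its reduction to the kink lemma belong to Anonymous (2026), who build on Ben-Basat et al. (2026). That reduction consists of (1), Lemma 1 and Proposition 1, and we reprove it in full. Combining the Fourier integral for $|z|$ with AM–GM is the method of Haagerup (1981). Xie (2026) also cuts each AM–GM term at the first zero of its cosine and estimates the rest by periodicity. Both use these devices to bound $\mathbb E|S_u|$ from below. What we add is a bound on the *absolute* difference of the characteristic functions, which handles both signs of the error and every $t$ at once.

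## 2 Setting

Fix a power of two $d$ and a unit vector $x\in\mathbb R^d$, and put $s_4(x):=\|x\|_4^4$. The two-RHT is $\Pi_H:=HD_2HD_3$. Here $H$ is the orthogonal Walsh–Hadamard matrix, with entries $\pm d^{-1/2}$, and $D_2,D_3$ are diagonal matrices of independent uniform signs. Let $\theta$ be uniform on $\mathbb S^{d-1}$. We compare the laws

$$Q_d(x):=\mathrm{law}\big(\sqrt d\,(\Pi_Hx)_j\big),\qquad P_d:=\mathrm{law}(\sqrt d\,\theta_1).$$

A codebook is a finite set $C=\{c_1<\dots<c_n\}\subset\mathbb R$. Its loss is $L_C(z):=\min_i(z-c_i)^2$, and $B:=\max_i|c_i|$. For an orthogonal matrix $\Pi$, rounding each coordinate of $\sqrt d\,\Pi x$ to $C$ and undoing the scaling and rotation gives squared error $\frac1d\sum_jL_C(\sqrt d\,(\Pi x)_j)$. The mean squared errors of the two-RHT and of a Haar rotation are therefore $\mathbb E_{Q_d(x)}[L_C]$ and $\mathbb E_{P_d}[L_C]$.

Let $\eta_1,\dots,\eta_d$ be uniform signs, independent of each other and of everything else, and write $S_u:=\sum_k\eta_ku_k$. With $v:=HD_3x$,

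$$Q_d(x)=\mathrm{law}(S_v),\qquad P_d=\mathrm{law}(S_\theta).\tag{1}$$

The first identity holds for every $j$, because the numbers $\sqrt d\,H_{jk}(D_2)_{kk}$, $k\le d$, are independent uniform signs that are independent of $v$. For the second, write $S_\theta=\sqrt d\,\langle\eta/\sqrt d,\theta\rangle$, condition on $\eta$ and use the rotation invariance of $\theta$. Since $v$ and $\theta$ are unit vectors, both laws have mean $0$ and variance $1$.

Throughout, $G\sim N(0,1)$. For integrable random variables we use the distance

$$\rho(X,Y):=\sup_{t\in\mathbb R}\big|\,\mathbb E|X-t|-\mathbb E|Y-t|\,\big|.$$

## 3 Distortion transfer by one integral

Two short computations reduce the theorem to a statement about $\rho$.

**Lemma 1** (From loss to kinks; after Anonymous, 2026). *If $X$ and $Y$ have mean $0$ and variance $1$, then for every codebook*

$$|\mathbb E L_C(X)-\mathbb E L_C(Y)|\le(c_n-c_1)\,\rho(X,Y).$$

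**Proposition 1** (Fourth moments of the weights; Anonymous, 2026). *We have $\mathbb E\|v\|_4^4=(3-2s_4(x))/d$ and $\mathbb E\|\theta\|_4^4=3/(d+2)$.*

The new argument is the proof of the next lemma.

**Lemma 2** (Kink lemma). *For every fixed unit vector $u$,*

$$\rho(S_u,G)\le\sqrt{2/\pi}\,\|u\|_4^4.$$

The proof (Section A.3) shows where the fourth power comes from. Wherever the kink lies, it weights the characteristic function $\prod_k\cos(u_ks)$ by at most a constant times $s^{-2}$. At low frequencies, this product agrees with $e^{-s^2/2}$ up to relative error $\|u\|_4^4s^4/4$. At high frequencies it may return to modulus $1$, as it does for lattice sums. AM–GM separates these returns by coordinate and gives coordinate $k$ the weight $u_k^2$. The returns for that coordinate are bumps of bounded area at the nonzero multiples of $\pi/|u_k|$, so integrating against $s^{-2}$ supplies a second factor $u_k^2$.

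The constant is within a factor $4$ of optimal, since $u=e_1$ and $t=0$ give the error $1-\sqrt{2/\pi}>0.2$.

**Theorem 1** (Distortion transfer). *For every codebook $C$, every power of two $d$ and every unit vector $x$,*

$$\Big|\mathbb E_{Q_d(x)}[L_C]-\mathbb E_{P_d}[L_C]\Big|\le2B\sqrt{\frac2\pi}\left(\frac{3-2s_4(x)}d+\frac3{d+2}\right)\le12\sqrt{\frac2\pi}\,\frac Bd\le\frac{9.6\,B}d.$$

Theorem 1 of Anonymous (2026) consists of the first two inequalities for symmetric $C$, with $C_K=3+2\sqrt2\,C_{\rm BE}$ in place of $\sqrt{2/\pi}$, where $C_{\rm BE}$ is the Berry–Esseen constant. Since $C_K>3$, that statement follows, including the case of Lloyd–Max codebooks at every bit-width.

*Proof outline (Section A.4).* Apply Lemma 2 to both sums in (1) with the weights held fixed, and average using Proposition 1. The triangle inequality for $\rho$ and Lemma 1 finish the proof. □

**Corollary 1** (DRIVE). *The normalized error of biased DRIVE (Vargaftik et al., 2021) with the two-RHT satisfies*

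$$1-\frac1d\,\mathbb E\|\Pi_Hx\|_1^2\le1-\frac2\pi+\frac{12}{\pi d}.$$

The previous remainder was $22/d$ (Anonymous, 2026, Corollary 1).

**Corollary 2** (A single stage). *The mean squared error with the rotation $HD_3$ differs from the Haar value by at most $2B\sqrt{2/\pi}\,\big(s_4(x)+\frac3{d+2}\big)$.*

## 4 Related work

**Hadamard rotations in quantization.** Zilca & Mendelson (2026) and Ben-Basat et al. (2026) study the distribution of a two-RHT coordinate. The latter obtain the rate $d^{-1/2}$ in Kolmogorov and Wasserstein distance by conditioning on the first stage, as in (1). Feng et al. (2026) analyze one stage with dithering. Anonymous (2026) proves the $1/d$ rate for the distortion and shows that basis vectors attain it at one bit.

**Normal approximation at a kink.** El Karoui & Jiao (2009) approximate expectations of $(z-t)_+$ using Stein's method and the zero-bias transform of Goldstein & Reinert (1997). For Rademacher sums, Yu (2026), Wang (2026) and Anonymous (2026) take this route and control the mass near the kink by Berry–Esseen. The last of these imports derivative bounds from Chen et al. (2011) and the Berry–Esseen constant from Shevtsova (2010).

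**Fourier proofs of Khintchine inequalities.** Haagerup (1981) bounds $\mathbb E|S_u|$ from below by $\sum_ku_k^2F(u_k^{-2})$ for an explicit function $F$. Xie (2026) deduces a lower bound in terms of $\|u\|_4^4$, and his Lemma 4 is a sharper form of our tail estimate (6), with a longer proof. Lower bounds at $t=0$ need only an upper bound on the characteristic function. For general $t$ the Fourier weight changes sign, so we need the two-sided bound (5). Its low-frequency case is a form of the classical expansion of characteristic functions near the origin (Feller, 1971, Ch. XVI).

## 5 Limitations and conclusion

**Limitations.** (1) We chose brevity over the best constant. Using Xie's Lemma 4 in place of (6) would reduce the constant in Lemma 2 by a third. (2) Like the original theorem, Theorem 1 averages over the signs and gives no guarantee for a fixed rotation. (3) We do not settle the conjecture of Anonymous (2026) that the order $1/d$ is attained at every bit-width.

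**Conclusion.** The $1/d$ transfer theorem does not depend on Stein's method or on the Berry–Esseen theorem. Up to a quadratic polynomial, the quantization loss is a linear combination of absolute values. Their Fourier weight $s^{-2}$ is integrable at infinity, so the characteristic functions can be compared directly at all frequencies, without smoothing.

## AI use statement

This paper, including its proofs, was written by a language model. The proofs have not been machine-checked.

## Reproducibility statement

Section 2 and Appendix A contain complete proofs. No step relies on a computer calculation.

## References

Anonymous. Beyond Berry–Esseen: Loss-aware distortion transfer for randomized Hadamard quantization. Submission to ICLR 2027, 2026.

Ran Ben-Basat, William Kuszmaul, Michael Mitzenmacher, Amit Portnoy, and Shay Vargaftik. Quantizing with randomized Hadamard transforms: Efficient heuristic now proven. arXiv:2605.06014, 2026.

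Louis H. Y. Chen, Larry Goldstein, and Qi-Man Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

Nicole El Karoui and Ying Jiao. Stein's method and zero bias transformation for CDO tranche pricing. *Finance and Stochastics*, 13:151–180, 2009.

William Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, 1971.

Ying Feng, Piotr Indyk, Michael Kapralov, Dmitry Krachun, and Boris Prokhorov. DASHQuant: Provable quantization with a single randomized Hadamard transform. arXiv:2605.13810, 2026.

Larry Goldstein and Gesine Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability*, 7(4):935–952, 1997.

Uffe Haagerup. The best constants in the Khintchine inequality. *Studia Mathematica*, 70(3):231–283, 1981.

Irina G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 82(3):862–864, 2010.

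Shay Vargaftik, Ran Ben-Basat, Amit Portnoy, Gal Mendelson, Yaniv Ben-Itzhak, and Michael Mitzenmacher. DRIVE: One-bit distributed mean estimation. In *Advances in Neural Information Processing Systems*, volume 34, 2021.

Haoran Wang. Polynomial sample complexity of noninteractive simulation over finite alphabets. arXiv:2611.11974, 2026.

Xinyuan Xie. Stability of Szarek's inequality with best constant. arXiv:2610.07526, 2026.

Lei Yu. A sharp small-coefficient variant of Khintchine's inequality and the sharp $\pi/2$ theorem. arXiv:2608.29703, 2026.

Amir Zandieh, Majid Daliri, Majid Hadian, and Vahab Mirrokni. TurboQuant: Online vector quantization with near-optimal distortion rate. arXiv:2504.19874, 2025.

Tomer Zilca and Gal Mendelson. Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions. arXiv:2604.23418, 2026.

## A Proofs

### A.1 Proof of Lemma 1

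For $i<n$ put $w_i:=c_{i+1}-c_i$ and $t_i:=(c_i+c_{i+1})/2$. Telescoping gives

$$(z-c_m)^2=(z-c_1)^2-2\sum_{i<m}w_i(z-t_i).$$

The $t_i$ increase, so the positive terms $w_i(z-t_i)$ come first, and minimizing over $m$ keeps exactly those terms. Hence

$$L_C(z)=(z-c_1)^2-\sum_{i<n}w_i(z-t_i)-\sum_{i<n}w_i|z-t_i|.$$

The first two terms form a quadratic polynomial, which has the same expectation at $X$ and at $Y$. The claim follows because the $w_i$ are positive and sum to $c_n-c_1$. □

### A.2 Proof of Proposition 1

Each $\sqrt d\,v_k$ has the law of $S_x$, and

$$\mathbb ES_x^4=\sum_lx_l^4+3\sum_{l\ne m}x_l^2x_m^2=3-2s_4(x).$$

Dividing by $d^2$ and summing over $k$ gives the first formula.

A standard Gaussian vector can be written as $Z=\|Z\|_2\,\theta$ with independent factors, and $\mathbb E\|Z\|_2^4=3d+d(d-1)=d(d+2)$. Thus $3d=\mathbb E\|Z\|_4^4=d(d+2)\,\mathbb E\|\theta\|_4^4$. □

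### A.3 Proof of the kink lemma (Lemma 2)

Dropping zero weights and changing signs, we may assume that every $u_k>0$. Put

$$\varepsilon:=\sum_ku_k^4,\qquad\varphi(s):=\mathbb E\cos(sS_u)=\prod_k\cos(u_ks),\qquad\gamma(s):=\mathbb E\cos(sG)=e^{-s^2/2}.$$

We use the values $\int_0^\infty\gamma(s)\,ds=\int_0^\infty s^2\gamma(s)\,ds=\sqrt{\pi/2}$ and the inequality

$$0\le\cos y\le e^{-y^2/2}\qquad(0\le y\le\pi/2),\tag{2}$$

which comes from integrating $\tan y\ge y$.

**Step 1 (removing $t$).** The classical integral

$$|z|=\frac2\pi\int_0^\infty\frac{1-\cos(sz)}{s^2}\,ds\tag{3}$$

has a nonnegative integrand, so expectations may be taken inside it. If $Z$ is symmetric, then $\mathbb E\cos(s(Z-t))=\cos(st)\,\mathbb E\cos(sZ)$. Apply (3) to $S_u-t$ and to $G-t$, subtract the expectations, and use $|\cos(st)|\le1$. This gives

$$\rho(S_u,G)\le\frac2\pi\int_0^\infty\frac{|\varphi(s)-\gamma(s)|}{s^2}\,ds.\tag{4}$$

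**Step 2 (a pointwise bound).** Let $\psi_k(s):=|\cos(u_ks)|^{1/u_k^2}$, and let $h_k:=\pi/(2u_k)$ be its first positive zero. By (2), $\psi_k\le\gamma$ on $[0,h_k]$. We claim that for all $s>0$,

$$|\varphi(s)-\gamma(s)|\le\frac\varepsilon3\,s^4\gamma(s)+\sum_ku_k^2\,\psi_k(s)\,\mathbf 1\{s>h_k\}.\tag{5}$$

Suppose first that $s\le h_k$ for every $k$. By (2), the numbers $r_k:=\cos(u_ks)\,e^{u_k^2s^2/2}$ lie in $[0,1]$. Since $\cos y\ge1-y^2/2$, they also satisfy

$$r_k\ge\cos(u_ks)\big(1+\tfrac12u_k^2s^2\big)\ge1-\tfrac14u_k^4s^4.$$

Their product is $\varphi(s)/\gamma(s)$. Therefore $0\le1-\varphi(s)/\gamma(s)\le\sum_k(1-r_k)\le\varepsilon s^4/4$, which implies (5).

Otherwise $u_ks>\pi/2$ for some $k$, so $\varepsilon s^4>(\pi/2)^4>6$. The weights $u_k^2$ sum to $1$, so AM–GM gives

$$|\varphi(s)|=\prod_k\psi_k(s)^{u_k^2}\le\sum_ku_k^2\,\psi_k(s)\le\gamma(s)+\sum_ku_k^2\,\psi_k(s)\,\mathbf 1\{s>h_k\}.$$

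Now (5) follows from $|\varphi-\gamma|\le|\varphi|+\gamma$ and $2<\varepsilon s^4/3$.

**Step 3 (integration).** The function $\psi_k$ is even and has period $2h_k$. Its integral over each interval $[jh_k,(j+1)h_k]$ therefore equals $\int_0^{h_k}\psi_k\le\int_0^\infty\gamma=\sqrt{\pi/2}$. Using $\sum_{j\ge1}j^{-2}=\pi^2/6$, we get

$$\int_{h_k}^\infty\frac{\psi_k(s)}{s^2}\,ds\le\sqrt{\frac\pi2}\,\sum_{j\ge1}\frac1{(jh_k)^2}=\frac23\sqrt{\frac\pi2}\;u_k^2.\tag{6}$$

Inserting (5) into (4) and applying (6) yields

$$\rho(S_u,G)\le\frac2\pi\sqrt{\frac\pi2}\left(\frac\varepsilon3+\frac23\sum_ku_k^4\right)=\sqrt{\frac2\pi}\;\varepsilon.\qquad\square$$

### A.4 Proof of the transfer theorem (Theorem 1)

Let $u$ be a random unit vector independent of $\eta$. For each $t$, apply Lemma 2 conditionally on $u$ and average. This gives

$$\rho(S_u,G)\le\sqrt{2/\pi}\;\mathbb E\|u\|_4^4.\tag{7}$$

By (1), Lemma 1 with $c_n-c_1\le2B$, the triangle inequality and (7),

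$$\Big|\mathbb E_{Q_d(x)}[L_C]-\mathbb E_{P_d}[L_C]\Big|\le2B\big(\rho(S_v,G)+\rho(S_\theta,G)\big)\le2B\sqrt{\frac2\pi}\,\big(\mathbb E\|v\|_4^4+\mathbb E\|\theta\|_4^4\big).$$

Proposition 1 evaluates the two moments. Each is at most $3/d$, and $12\sqrt{2/\pi}<9.6$. □

*Proof of Corollary 1.* Let $\mu:=\mathbb E|G|=\sqrt{2/\pi}$ and $m:=\mathbb E|S_v|=d^{-1/2}\,\mathbb E\|\Pi_Hx\|_1$. By (7) and Proposition 1, $m\ge\mu(1-3/d)$. Jensen's inequality and $(m-\mu)^2\ge0$ then give

$$\frac1d\,\mathbb E\|\Pi_Hx\|_1^2\ge m^2\ge2\mu m-\mu^2\ge\frac2\pi\Big(1-\frac6d\Big).\qquad\square$$

*Proof of Corollary 2.* Every coordinate of $\sqrt d\,HD_3x$ has the law of $S_x$. Repeat the proof of Theorem 1 with the fixed vector $x$ in place of $v$. □
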